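\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\de}{\mathsf{d}_e}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\comp}{\mathrm{comp}}
\newcommand{\norm}[1]{\lVert #1\rVert}
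\DeclareMathOperator{\Pois}{Pois}

\title{Sharp Error Amplification in Policy Iteration for Semi-Discrete
Hamilton--Jacobi--Bellman Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study inexact policy iteration for the monotone centered-difference
approximation of a Hamilton--Jacobi--Bellman (HJB) equation on $\R^d$, with
horizon $T$, shift $h$, artificial viscosity $Nh$, and drift of Euclidean norm
at most $M_2$. In the error estimate of Kim, Kim, Cho, and Kim, the defects of
the individual steps are multiplied by a factor exponential in
$\sqrt d\,M_2T/h$. Under the same assumptions we replace this factor by
$2+92M_2^2T/(Nh)$, and we show that the initial error decays geometrically after
$46M_2^2T/(Nh)$ steps. Both quantities are optimal up to absolute constants at
the monotonicity threshold, and up to a logarithm away from it. If the scheme is
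strictly monotone and the Hamiltonian has a Lipschitz gradient in the momentum,
defects below a fixed multiple of $h$ are amplified by at most an absolute
constant, from any initial policy. An example with smooth data shows that the
$h$-uniform time-slice gradient estimate left open by those authors fails in
general. The upper bounds rest on a discrete Kato inequality for two consecutive
iterates.
\end{abstract}

\medskip
\noindent\textbf{Keywords:} Hamilton--Jacobi--Bellman equations, approximate
policy iteration, monotone finite differences, vanishing viscosity, error
propagation\par

\medskip
\noindent\textbf{Mathematics Subject Classification:}
65M06, 65M12, 49L25, 90C40, 60J27\par

\section{Introduction}
\label{sec:introduction}

Policy iteration for a first-order HJB equation becomes well defined once the
gradient is replaced by a centered difference at scale $h$ and a viscosity $Nh$
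is added \cite{TTZ}. In high dimension the linear equation of each step is solved
by a neural network, so each step leaves a residual and a greedy gap. Since $h$
must tend to zero, it matters how the effect of these defects depends on $h$.

Kim, Kim, Cho, and Kim \cite{KKCK} give a total error estimate for this method,
for bounded measurable data and without uniqueness of minimizers. Its central
term is the policy error $\mathcal E_n$, for which they prove
\cite[Theorem~7.5 and Corollary~7.6]{KKCK}
\begin{equation}
 \mathcal E_n\le\frac{(\kappa_hT)^n}{n!}\,\mathcal E_0
 +\frac{e^{\kappa_hT}-1}{\kappa_h}\,\max_{j<n}\delta_j,
 \qquad \kappa_h=\frac{\sqrt d\,M_2}{h}.
 \label{eq:old}
\end{equation}
Here $M_2$ bounds the Euclidean norm of the drift, and $\delta_j$ is the greedy
gap, including model error, plus $2\kappa_h$ times the evaluation error. To
deduce convergence as $h\downarrow0$ from \eqref{eq:old}, one needs residuals
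that are exponentially small in $\sqrt d/h$. The main question left open in
\cite{KKCK} is whether this loss can be removed through a gradient estimate that
is uniform in $h$. We show that the estimate is false in general, and that the
exponential loss can nevertheless be removed.

\subsection{Contributions}

Let $E_n$ denote the supremum-norm error at step $n$. Let $\sigma_j$ be the
defect of step $j$, formed from the gap, the residual, and the initial mismatch
with no negative power of $h$; see \eqref{eq:defects}. With exact evaluation,
$E_n=\mathcal E_n$ and one can take $\sigma_j=T\delta_{j-1}$.

Our main result, Theorem~\ref{thm:main} with Corollary~\ref{cor:linear}, gives
under the assumptions of \cite{KKCK}
\begin{equation}
 E_n\le2^{-n}E_0+\Bigl(2+92\,\frac{M_2^2T}{Nh}\Bigr)\max_{1\le j\le n}\sigma_j
 \qquad\text{for } n\ge\max\Bigl\{1,\,46\,\frac{M_2^2T}{Nh}\Bigr\}.
 \label{eq:new}
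\end{equation}
The dimension enters only through $M_2$, and the scheme only through its
viscosity. Theorem~\ref{thm:sharp} shows that the order $M_2^2T/(Nh)$ cannot be
lowered, either in the amplification factor or in the number of steps. The second
of these lower bounds disproves the uniform gradient estimate.

Theorem~\ref{thm:uniform} concerns strictly monotone schemes and Hamiltonians
with a Lipschitz gradient in the momentum, such as those of control-affine
problems with a quadratic penalty and a convex control set. For these problems
the amplification factor is an absolute constant once the defects are below a
fixed multiple of $h$.

Theorem~\ref{thm:total} transfers both bounds to the neural algorithm on bounded
boxes. The consistency error $O(\sqrt h)$ is reached in $O(1/h)$ steps with
tolerances of order $h^{3/2}$, and with tolerances of order $h$ in the smooth,
strictly monotone case.

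\subsection{Scope of the Analysis}

Defects are measured in the supremum norm, and we do not address the cost of
attaining or validating them. The constant $M_2$ may itself grow with $d$. The
proofs use that the Hamiltonian is a minimum, so they do not cover Isaacs
equations. For strictly monotone schemes a logarithm separates our upper and
lower bounds, and we do not claim that the tolerance in
Theorem~\ref{thm:uniform} is optimal.

\section{Relation to Existing Error Bounds for Policy Iteration}
\label{sec:related}

For Markov decision processes with discount factor $\gamma$, approximate policy
iteration amplifies errors by $O((1-\gamma)^{-2})$, and this is attained
\cite[Proposition~6.2 and Example~6.4]{BT}; see also \cite{SL}. For the
stationary discounted version of our scheme, Cho and Kim \cite{CK} obtain a
contraction with $(1-\gamma)^{-1}$ of order $dN/h$, and Kim, Jang, and Kim
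\cite{KJK} treat inexact steps. The Poisson bound in Theorem~\ref{thm:main} is a
finite-horizon adaptation of this classical argument. Such arguments count jumps
of the underlying chain and do not give \eqref{eq:new}; see
Remark~\ref{rem:rates}. Our example of large amplification adapts the moving
self-loop of \cite[Example~6.4]{BT} to a lattice chain that cannot stand still.
Our slow example uses the known fact that policy iteration may correct only one
state per step \cite{SR}.

Energy estimates give geometric convergence for controlled diffusions \cite{KSS}
and for the semi-discrete scheme \cite{TTZ}. Gomes et al.\
\cite[Theorem~3.1]{GGKTZ} prove a supremum-norm version by applying the maximum
principle to squared errors, and our energy computation is a lattice form of the
same idea. When defects are inserted in such estimates as source terms, they are
multiplied by the Gronwall factor. This happens in \cite[Theorem~6.1]{KSS} and in
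the recent $L^2$ bound of Yang and Kim \cite[Theorem~3.6]{YK}, which also covers
games and whose prefactor is exponential in the inverse viscosity. We first
subtract the accumulated defects and take positive parts, so that the Gronwall
factor multiplies only the initial error. Truncation and Kato's inequality
\cite{Kato} are standard for a single equation. The new point is that they apply
to the coupled inequalities of policy iteration (Lemma~\ref{lem:kato}). The
exponential substitution in Theorem~\ref{thm:uniform} is the usual device for
quadratic gradient terms; see, for example, \cite{Kob}.

A posteriori bounds without inverse powers of the viscosity are available in terms
of the nonlinear residual of a candidate \cite[Corollary~7.2]{KKCK},
\cite[Proposition~3.8]{YK}. They do not assert that the iteration makes that
residual small. The small-viscosity criterion of \cite[Theorem~6.1]{GGKTZ}
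concerns a Nash--Moser modification of the iteration, started from a small
residual. Robustness to small errors in linear--quadratic regulation is proved in
\cite{PBJ}.

\section{Problem Formulation and Inexact Iteration}
\label{sec:problem}

\subsection{The Semi-Discrete Scheme}

Fix $T,h,N>0$ and a nonempty compact metric space $U$. The variable
$\tau\in[0,T]$ is the time to go. The following is the standing assumption of
\cite{KKCK}, and it is in force throughout.

\begin{assumption}[Bounded data and monotonicity]
\label{ass:data}
The drift $f:[0,T]\times\R^d\times U\to\R^d$, the running cost
$L:[0,T]\times\R^d\times U\to\R$, and the terminal cost $g:\R^d\to\R$ are bounded
and Borel, and $f,L$ are continuous in $u$. Moreover,
$M_{\comp}:=\sup\max_i|f_i|\le2N$.
\end{assumption}

Put $M_2=\sup|f|$ and $M_V=\sup|g|+T\sup|L|$. Sums over $e$ run through the $2d$
vectors $\pm e_1,\dots,\pm e_d$, and $\de v(x)=v(x+he)-v(x)$. Let $\nabla_0^h$ be
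the centered gradient and $\Delta_h=h^{-2}\sum_e\de$. For $a\in[-2N,2N]^d$, set
\[
 \cB_av=a\cdot\nabla_0^hv+Nh\Delta_hv=\sum_e\lambda_a^e\,\de v,
 \qquad \lambda_a^e=\frac{N+a\cdot e/2}{h}\ge0.
\]
A feedback is a Borel map $\pi:[0,T]\times\R^d\to U$, and $a_\pi,L_\pi$ denote
$f,L$ evaluated at $u=\pi(\tau,x)$. With
$H(\tau,x,p)=\min_{u\in U}\{f\cdot p+L\}$, the policy value and the optimal value
solve
\[
 \partial_\tau V^{h,\pi}=\cB_{a_\pi}V^{h,\pi}+L_\pi,
 \qquad
 \partial_\tau V^{h,*}=Nh\Delta_hV^{h,*}+H(\tau,x,\nabla_0^hV^{h,*}),
\]
both with initial value $g$. Relations involving $\partial_\tau$, and bounds on
residuals and gaps, are understood for every $x$ and almost every $\tau$.

We use the following facts from \cite[Theorem~4.1]{KKCK}. Both equations have
unique bounded Borel solutions, and these are Lipschitz in $\tau$. The linear
equation may have any bounded Borel source and initial value. The value
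$V^{h,\pi}(\tau,x)$ is the expected total cost of the chain $Y$ that starts at $x$
and jumps by $he$ at rate $\lambda^e_{a_\pi(\tau-s,Y_s)}$ at time $s\le\tau$; in
particular, $|V^{h,\pi}|\le M_V$. Finally, there is a feedback $\pi^*$ attaining
the minimum in $H(\tau,x,\nabla_0^hV^{h,*})$, and
$V^{h,*}=V^{h,\pi^*}\le V^{h,\pi}$ for every $\pi$.

We need comparison in a form that allows exterior data and a zeroth-order term.

\begin{lemma}
\label{lem:comparison}
Let $\Omega\subset\R^d$, and let $v$ be bounded above and absolutely continuous in
$\tau$. Suppose that $v\le0$ at $\tau=0$ and outside $\Omega$, and that
\[
 \partial_\tau v(\tau,x)\le\sum_e\alpha_e\,v(\tau,x+he)-\alpha_0\,v(\tau,x)
 \qquad(x\in\Omega),
\]
where $\alpha_e\ge0$ and $\alpha_0$ are bounded functions of $(\tau,x)$. Then
$v\le0$.
\end{lemma}

\begin{proof}
Take $C\ge\sup|\alpha_0|$ and $z=e^{C\tau}v$. Let $m(\tau)$ be the supremum of
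$z_+(\tau,\cdot)$ over one coset of $h\mathbb Z^d$. At the points of that coset in
$\Omega$ we have $\partial_\tau z\le C'm$ for a constant $C'$. Hence
$m(\tau)\le C'\int_0^\tau m$, and Gronwall's inequality gives $m=0$.
\end{proof}

\subsection{Defects and Errors}

The greedy gap of a feedback $\pi$ at a function $v$ is
\[
 \Gamma(v,\pi)=a_\pi\cdot\nabla_0^hv+L_\pi-H(\tau,x,\nabla_0^hv)\ge0.
\]
An \emph{inexact policy iteration} is a sequence of feedbacks $\pi_n$ and bounded
Borel functions $W_n$, absolutely continuous in $\tau$, such that on $\R^d$
\begin{equation}
 |\partial_\tau W_n-\cB_{a_n}W_n-L_{\pi_n}|\le\eps_n,
 \qquad |W_n(0,\cdot)-g|\le r_n,
 \qquad \Gamma(W_n,\pi_{n+1})\le G_n
 \label{eq:inexact}
\end{equation}
for $n\ge0$, with constants $\eps_n,r_n,G_n$. Here $a_n=a_{\pi_n}$, and we also
write $a_*=a_{\pi^*}$. Section~\ref{sec:total} reduces candidates on bounded boxes
to this setting. Define
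\begin{equation}
 \zeta_n=T\eps_n+r_n\quad(n\ge0),
 \qquad \sigma_n=TG_{n-1}+2\zeta_n\quad(n\ge1),
 \label{eq:defects}
\end{equation}
and
\[
 w_n=W_n-V^{h,*}+\tau\eps_n+r_n,
 \qquad E_n=\sup_{[0,T]\times\R^d}w_n.
\]
Comparison gives $|W_n-V^{h,\pi_n}|\le\tau\eps_n+r_n$. Thus $E_n$ controls both the
policy and the candidate:
\begin{equation}
 0\le V^{h,\pi_n}-V^{h,*}\le w_n\le E_n\le2(M_V+\zeta_n),
 \qquad |W_n-V^{h,*}|\le\max\{E_n,\zeta_n\}.
 \label{eq:E-controls}
\end{equation}

\subsection{Two Rates}

Fix a Borel reference drift $c(\tau,x)$ with $|c_i|<2N$ for which the first of the
following quantities is finite:
\begin{equation}
 \chi=\sup_{\tau,x,u}\sum_e\frac{(\lambda_f^e-\lambda_c^e)^2}{\lambda_c^e}
 =\frac{2N}{h}\sup_{\tau,x,u}\sum_{i=1}^d\frac{(f_i-c_i)^2}{4N^2-c_i^2},
 \qquad
 \mu=\sup_{\tau,x,u,u'}\frac{|f(\tau,x,u)-f(\tau,x,u')|_1}{2h}.
 \label{eq:rates}
\end{equation}
Here $|\cdot|_1$ is the $\ell^1$ norm, so $\mu\le\kappa_h$. The choice $c=0$ is
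always allowed and gives
\[
 \chi=\frac{M_2^2}{2Nh}\le\kappa_h.
\]
Other choices of $c$ serve to discard an uncontrolled part of the drift.

\section{Convex Transformations of Consecutive Errors}
\label{sec:kato}

\subsection{The Error Relations}

We begin with three consequences of \eqref{eq:inexact}.

\begin{lemma}
\label{lem:relations}
For $n\ge0$,
\begin{equation}
 (\partial_\tau-\cB_{a_n})w_n\ge0,\qquad 0\le w_n(0,\cdot)\le2r_n.
 \label{eq:super}
\end{equation}
For $n\ge1$,
\begin{align}
 w_n&\le w_{n-1}+\tau(G_{n-1}+2\eps_n)+2r_n,
 \label{eq:order}\\
 \partial_\tau w_n&\le\cB_{a_n}w_n+(\cB_{a_*}-\cB_{a_n})w_{n-1}
 +2\eps_n+\Gamma(W_{n-1},\pi_n)-\Gamma(W_{n-1},\pi^*).
 \label{eq:coupled}
\end{align}
\end{lemma}

\begin{proof}
Let $s_n=\partial_\tau W_n-\cB_{a_n}W_n-L_{\pi_n}+\eps_n\in[0,2\eps_n]$. The Bellman
equation gives
\[
 (\partial_\tau-\cB_{a_n})w_n=s_n+\Gamma(V^{h,*},\pi_n),
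\]
and \eqref{eq:super} follows. Since $V^{h,*}$ and $W_{n-1}-w_{n-1}$ differ by a
function of $\tau$ alone,
\[
 \Gamma(V^{h,*},\pi_n)
 =(\cB_{a_*}-\cB_{a_n})w_{n-1}+\Gamma(W_{n-1},\pi_n)-\Gamma(W_{n-1},\pi^*).
\]
This proves \eqref{eq:coupled}. Finally,
\[
 (\partial_\tau-\cB_{a_n})(w_n-w_{n-1})
 =s_n-s_{n-1}+\Gamma(W_{n-1},\pi_n)-\Gamma(W_{n-1},\pi_{n-1})
 \le2\eps_n+G_{n-1},
\]
and comparison gives \eqref{eq:order}.
\end{proof}

\subsection{A Kato Inequality for Ordered Pairs}

The operator $\cB_{a_*}-\cB_{a_n}$ in \eqref{eq:coupled} has neighbor coefficients
of both signs, and it acts on the previous error. A convex function can still be
passed through the inequality when the two errors are ordered.

\begin{lemma}
\label{lem:kato}
Let $\psi:\R\to\R$ be convex and nondecreasing, with left derivative $\psi'$. If
$v\le w$ on $\R^d$ and $a,b\in[-2N,2N]^d$, then
\[
 \psi'(v)\bigl[\cB_av+(\cB_b-\cB_a)w\bigr]
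 \le\cB_a\psi(v)+\sum_e|\lambda_b^e-\lambda_a^e|\,|\de\psi(w)|.
\]
\end{lemma}

\begin{proof}
Fix $x$ and $e$, and put $y=x+he$ and $p=\psi'(v(x))\ge0$. Let $s,t,S,R$ be the
increments from $x$ to $y$ of $v,w,\psi(v),\psi(w)$, respectively. We claim that
\begin{equation}
 ps\le S,\qquad pt\le|R|,\qquad p(s-t)\le S+|R|.
 \label{eq:three}
\end{equation}
Chords of $\psi$ to the right of $v(x)$ have slope at least $p$, and chords to its
left have slope at most $p$. This gives the first inequality. The second is clear
if $t\le0$; otherwise $v(x)\le w(x)<w(y)$ and $pt\le R$.

The third follows from the first if $t\ge0$. If $t<0$ and $w(y)\ge v(x)$, the chord
over $[w(y),w(x)]$ gives $-pt\le-R$, which again suffices. In the remaining case
$v(y)\le w(y)<v(x)\le w(x)$, so
\[
 p\,[w(x)-v(x)]\le\psi(w(x))-\psi(v(x)),
 \qquad
 p\,[w(y)-v(y)]\ge\psi(w(y))-\psi(v(y)).
\]
Subtraction gives $p(s-t)\le S-R$, and \eqref{eq:three} is proved.

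The direction $e$ contributes $p[\lambda_a^es+(\lambda_b^e-\lambda_a^e)t]$ to the
left side of the lemma. If $\lambda_b^e\ge\lambda_a^e$, apply the first two
inequalities in \eqref{eq:three}. Otherwise, write the bracket as
$\lambda_b^es+(\lambda_a^e-\lambda_b^e)(s-t)$ and apply the first and the third.
In both cases the contribution is at most
$\lambda_a^eS+|\lambda_b^e-\lambda_a^e||R|$.
\end{proof}

\section{Error Analysis of Approximate Policy Iteration}
\label{sec:pi}

\subsection{Amplification Linear in the Inverse Viscosity}

Over any block of steps, the defects add with coefficient one, while the error
present at the start of the block is contracted.

\begin{theorem}
\label{thm:main}
Every inexact policy iteration satisfies, for $1\le m\le n$,
\begin{equation}
 E_n\le\rho_mE_{n-m}+\sum_{j=n-m+1}^n\sigma_j,
 \label{eq:block}
\end{equation}
where
\[
 \rho_m=\min\Bigl\{\inf_{\omega>0}\omega^{-m/2}e^{(1+4\omega)\chi T},\;
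 \Pp\bigl(\Pois(\mu T)\ge m\bigr)\Bigr\}.
\]
\end{theorem}

\begin{proof}
A tail of an inexact policy iteration is again one, so we may assume $n=m$. Set
\[
 v_j=w_j-\sum_{i=1}^j\bigl[\tau(G_{i-1}+2\eps_i)+2r_i\bigr],
 \qquad v_0=w_0.
\]
By Lemma~\ref{lem:relations}, for $j\ge1$,
\begin{equation}
 v_j\le v_{j-1},\qquad v_j(0,\cdot)\le0,\qquad
 \partial_\tau v_j\le\cB_{a_j}v_j+(\cB_{a_*}-\cB_{a_j})v_{j-1}.
 \label{eq:homogeneous}
\end{equation}
It suffices to prove $v_m\le\rho_mE_0$.

\emph{The bound involving $\chi$.}
Let $z_j=(v_j)_+$, and define $X_j\ge0$ by
\[
 X_j^2=\sum_e\lambda_c^e(\de z_j)^2=\cB_c(z_j^2)-2z_j\cB_cz_j.
\]
For every feedback $\pi$, the Cauchy--Schwarz inequality and \eqref{eq:rates} give
\begin{equation}
 \sum_e|\lambda_{a_\pi}^e-\lambda_c^e|\,|\de z_j|\le\sqrt\chi\,X_j.
 \label{eq:cs}
\end{equation}
We have $\partial_\tau z_j=\mathbf 1_{\{v_j>0\}}\partial_\tau v_j$ for almost every
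$\tau$. Apply Lemma~\ref{lem:kato} with $\psi(t)=t_+$ to \eqref{eq:homogeneous},
and then use \eqref{eq:cs} for $\pi_j$ and $\pi^*$. This yields
\[
 (\partial_\tau-\cB_c)z_j\le\sqrt\chi\,(X_j+2X_{j-1})\qquad(j\ge1).
\]
Multiply by $2z_j\ge0$ and use Young's inequality. For any $\omega>0$,
\begin{align}
 (\partial_\tau-\cB_c)z_j^2
 &\le2\sqrt\chi\,z_j(X_j+2X_{j-1})-X_j^2\nonumber\\
 &\le(2+8\omega)\chi z_j^2-\frac12X_j^2+\frac1{2\omega}X_{j-1}^2.
 \label{eq:energy}
\end{align}
To absorb $X_0$, let $y=E_0-w_0\in[0,E_0]$. Since $z_0=w_0$, we have
$\de y=-\de z_0$. By \eqref{eq:super} and \eqref{eq:cs},
$(\partial_\tau-\cB_c)y\le\sqrt\chi\,X_0$, and therefore
\begin{equation}
 (\partial_\tau-\cB_c)y^2\le2\chi y^2-\frac12X_0^2.
 \label{eq:energy0}
\end{equation}
Put $\Phi=y^2+\sum_{j=1}^m\omega^jz_j^2$. In the corresponding sum of
\eqref{eq:energy} and \eqref{eq:energy0}, the terms $X_j^2$ telescope. Thus
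\[
 (\partial_\tau-\cB_c)\Phi\le(2+8\omega)\chi\Phi,\qquad\Phi(0,\cdot)\le E_0^2.
\]
Comparison gives $\omega^mz_m^2\le\Phi\le e^{(2+8\omega)\chi T}E_0^2$, which is the
first bound.

\emph{The bound involving $\mu$.}
For fixed $j\ge1$, let $\underline\lambda^e=\min\{\lambda_{a_j}^e,\lambda_{a_*}^e\}$.
The right side of the differential inequality in \eqref{eq:homogeneous} equals
\[
 \sum_e\underline\lambda^e\de v_j
 +\sum_e(\lambda_{a_j}^e-\underline\lambda^e)\,\de(v_j-v_{j-1})
 +\sum_e(\lambda_{a_*}^e-\underline\lambda^e)\,\de v_{j-1}.
\]
In each of the last two sums, the coefficients are nonnegative and add up to
$|a_j-a_*|_1/(2h)\le\mu$. The increments in those sums are at most the nonnegative
numbers $v_{j-1}-v_j$ and $\sup_xv_{j-1}-v_{j-1}$, respectively. Hence
\[
 \partial_\tau v_j\le\sum_e\underline\lambda^e\de v_j
 +\mu\Bigl(\sup_xv_{j-1}-v_j\Bigr).
\]
The functions $P_j(\tau)=\Pp(\Pois(\mu\tau)\ge j)$ satisfy $P_0=1$ and, for
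$j\ge1$, $P_j(0)=0$ and $P_j'=\mu(P_{j-1}-P_j)$. Induction and
Lemma~\ref{lem:comparison} give $v_j\le E_0P_j(\tau)$.
\end{proof}

Since $\rho_m\le(\mu T)^m/m!$, the coefficient of the initial error never exceeds
the one in \eqref{eq:old}. Blocks of the shortest useful length give a bound that
is uniform in $n$.

\begin{corollary}
\label{cor:linear}
Let $m_h=\max\{1,\lceil T\min(92\chi,6\mu)\rceil\}$. For $n\ge m_h$,
\begin{equation}
 E_n\le2^{-n}E_0+2m_h\max_{1\le j\le n}\sigma_j.
 \label{eq:linear}
\end{equation}
In particular, \eqref{eq:new} holds, and
$\limsup_nE_n\le2m_h\limsup_n\sigma_n$.
\end{corollary}

\begin{proof}
The choice $\omega=9$ gives $\rho_m\le3^{-m}e^{37\chi T}$, and the Poisson bound
gives $\rho_m\le(e\mu T/m)^m$. Since $92\log(3/2)>37$ and $6>2e$, we have
$\rho_m\le2^{-m}$ for all $m\ge m_h$. For $m_h\le n<2m_h$, use \eqref{eq:block}
with $m=n$. For larger $n$, use it with $m=m_h$ and argue by induction, noting
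that $2^{-m_h}\cdot2m_h+m_h\le2m_h$. Taking $c=0$ gives \eqref{eq:new}. The last
assertion follows by applying \eqref{eq:linear} to tails of the sequence.
\end{proof}

\begin{remark}[The two rates]
\label{rem:rates}
For $f=u$ with $u$ in the Euclidean unit ball and $N=1/2$, the total jump rate is
$d/h$ and $\mu=\sqrt d/h$, whereas $\chi=1/h$ in every dimension. If instead
$N=\nu/h$ with $\nu$ fixed, the scheme discretizes the viscous equation
$\partial_\tau V=\nu\Delta V+H$. Then $\mu$ grows like $1/h$, but
$\chi=M_2^2/(2\nu)$, and the amplification is at most $2+92M_2^2T/\nu$ on every
monotone mesh.
\end{remark}

\subsection{Uniform Amplification for Smooth Hamiltonians}

The factor $m_h$ can be removed under an additional structural condition.

\begin{assumption}[Smooth Hamiltonian and strict monotonicity]
\label{ass:smooth}
There is $\ell>0$ such that $p\mapsto H(\tau,x,p)$ has an $\ell$-Lipschitz gradient
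for every $(\tau,x)$, and $\nu_0:=(N-M_{\comp}/2)h>0$.
\end{assumption}

The condition on $H$ holds if some minimizer $u(\tau,x,p)$ makes
$p\mapsto f(\tau,x,u(\tau,x,p))$ an $\ell$-Lipschitz map, because this map selects
supergradients of the concave function $H$. It therefore holds under the selector
hypothesis of \cite{TTZ}. For $f=b(\tau,x)+u$, $L=q(\tau,x)+|u|^2/2$, and convex
$U$, one can take $\ell=1$. No regularity in $(\tau,x)$ is required.

\begin{theorem}
\label{thm:uniform}
Let Assumption~\ref{ass:smooth} hold. Suppose that $G_n\le G$, $\eps_n\le\eps$, and
$r_n\le r$ for all $n$, and that
\[
 \eta:=2T(G+\eps)+2r\le\frac{\nu_0}{50\ell}.
\]
Then, for every initial policy and every $n\ge1$,
\begin{equation}
 E_n\le3\eta+2^{1-n}e^{34\ell E_0/\nu_0}
 \Bigl(1+\frac{4M_2^2T}{\nu_0}\Bigr)^{1/2}E_0.
 \label{eq:uniform}
\end{equation}
\end{theorem}

\begin{proof}
Fix $(\tau,x)$ and omit it from the notation. For $u\in U$ and $p,\xi\in\R^d$,
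\[
 f(u)\cdot(p+\xi)+L(u)\ge H(p+\xi)\ge H(p)+\nabla_pH(p)\cdot\xi-\frac\ell2|\xi|^2.
\]
Optimizing in $\xi$ gives $f(u)\cdot p+L(u)-H(p)\ge|f(u)-\nabla_pH(p)|^2/(2\ell)$.
With $\alpha_j=|a_j-a_*|$, the two gaps in \eqref{eq:coupled} at step $j$ therefore
have sum at least $\alpha_j^2/(4\ell)$. Consequently
\[
 \Gamma(W_{j-1},\pi_j)-\Gamma(W_{j-1},\pi^*)\le2G-\frac{\alpha_j^2}{4\ell}.
\]
This time we subtract the same level from every iterate. Set
$v_j=w_j-2\tau(G+\eps)-2r$. Then $v_j+\eta\ge w_j\ge0$ and $v_j(0,\cdot)\le0$. For
$j\ge1$, Lemma~\ref{lem:relations} gives
\[
 v_j\le v_{j-1}+\eta,\qquad
 \partial_\tau v_j\le\cB_{a_j}v_j+(\cB_{a_*}-\cB_{a_j})(v_{j-1}+\eta)
 -\frac{\alpha_j^2}{4\ell}.
\]

Write $|Dv|^2=(2h^2)^{-1}\sum_e(\de v)^2$. The Cauchy--Schwarz inequality and the
bound $\lambda_{a_*}^e\ge\nu_0/h^2$ give
\begin{equation}
 \sum_e|\lambda_a^e-\lambda_b^e|\,|\de v|\le|a-b|\,|Dv|,
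 \qquad
 \cB_{a_*}(v^2)-2v\cB_{a_*}v\ge2\nu_0|Dv|^2.
 \label{eq:elliptic}
\end{equation}
Let $\beta=34\ell/\nu_0$. Then $\beta\eta\le0.68$, so $e^{\beta\eta}\le2$. Define
\[
 \psi(t)=e^{\beta t}-e^{-\beta\eta},\qquad z_j=\psi(v_j),\qquad X_j=|Dz_j|.
\]
These functions satisfy
\begin{equation}
 0\le\tfrac12\beta w_j\le z_j\le e^{\beta v_j},
 \qquad z_j(0,\cdot)\le\beta\eta,
 \qquad \de\psi(v_j+\eta)=e^{\beta\eta}\de z_j.
 \label{eq:z-bounds}
\end{equation}
Apply Lemma~\ref{lem:kato} to the pair $v_j\le v_{j-1}+\eta$, use
\eqref{eq:elliptic}, and maximize over $\alpha_j$:
\[
 (\partial_\tau-\cB_{a_*})z_j
 \le\alpha_j(X_j+2X_{j-1})-\frac{\beta e^{\beta v_j}}{4\ell}\alpha_j^2
 \le\frac\ell\beta\,e^{-\beta v_j}(X_j+2X_{j-1})^2.
\]
Multiply by $2z_j$. Since $z_je^{-\beta v_j}\le1$ and
$(X_j+2X_{j-1})^2\le17(X_j^2+X_{j-1}^2/4)$, we obtain
\begin{equation}
 (\partial_\tau-\cB_{a_*})z_j^2
 \le\frac{34\ell}\beta\Bigl(X_j^2+\frac14X_{j-1}^2\Bigr)-2\nu_0X_j^2
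 =\nu_0\Bigl(\frac14X_{j-1}^2-X_j^2\Bigr).
 \label{eq:energy-smooth}
\end{equation}
Unlike \eqref{eq:energy}, this inequality has no zeroth-order term.

Let $y=E_0-w_0$ and $C_0=\beta e^{\beta E_0}$. Because $v_0\le E_0$, we have
$X_0\le C_0|Dy|$. By \eqref{eq:super} and \eqref{eq:elliptic},
\[
 (\partial_\tau-\cB_{a_*})y^2\le4M_2E_0|Dy|-2\nu_0|Dy|^2
 \le\frac{4M_2^2E_0^2}{\nu_0}-\nu_0|Dy|^2.
\]
Together with \eqref{eq:energy-smooth}, this shows that
$\Phi=C_0^2y^2+\sum_{j=1}^n4^jz_j^2$ satisfies
$(\partial_\tau-\cB_{a_*})\Phi\le4C_0^2M_2^2E_0^2/\nu_0$. Comparison and
\eqref{eq:z-bounds} now give
\[
 4^n\Bigl(\frac{\beta w_n}2\Bigr)^2\le\Phi
 \le C_0^2E_0^2\Bigl(1+\frac{4M_2^2T}{\nu_0}\Bigr)+\frac43\,4^n(\beta\eta)^2.
\]
Take square roots and use $4/\sqrt3<3$.
\end{proof}

\section{Total Error on Bounded Boxes and the Continuous Limit}
\label{sec:total}

\subsection{Exit Probabilities}

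Let $\Theta(R)$ be the supremum, over feedbacks and starting points $(\tau,x)$, of
the probability that $\max_i|Y_s^{(i)}-x_i|\ge R$ for some $s\le\tau$. It is at
most the Poisson tail $\Psi_h(R,T)$ of \cite[Lemma~4.2]{KKCK}. The standard
Bernstein argument shows that any margin larger than $M_{\comp}T$ is sufficient.

\begin{lemma}
\label{lem:exit}
For $b>0$,
\[
 \Theta(M_{\comp}T+b)\le2d\exp\Bigl(-\frac{b^2}{h(4NT+2b/3)}\Bigr).
\]
\end{lemma}

\begin{proof}
Fix a direction $e$ and $0<\alpha<3$, and let $\phi(x)=\exp(\alpha x\cdot e/h)$.
Both numbers $\exp(\pm\alpha)-1\mp\alpha$ are at most $\alpha^2/(2-2\alpha/3)$.
Hence $\cB_{a_\pi}\phi\le(\gamma/h)\phi$ with
$\gamma=M_{\comp}\alpha+N\alpha^2/(1-\alpha/3)$, and
$\exp(-\gamma s/h)\phi(Y_s)$ is a nonnegative supermartingale. By the maximal
inequality, a displacement $R=M_{\comp}T+b$ in direction $e$ has probability at
most $\exp((\gamma T-\alpha R)/h)$. Take $\alpha=b/(2NT+b/3)$ and sum over $e$.
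\end{proof}

For a bounded open box $Q$, let $Q^h$ be the set of points of $Q$ whose $2d$
neighbors lie in $Q$. Suppose that $\partial_\tau v=\cB_{a_\pi}v$ on $Q^h$ and
$v(0,\cdot)=0$ on $Q$. Dynkin's formula for the finite-state chain stopped on
leaving $Q^h$ gives
\begin{equation}
 |v(\tau,x)|\le\Theta(R)\sup_{[0,T]\times(Q\setminus Q^h)}|v|
 \label{eq:stopping}
\end{equation}
whenever $x$ is at $\ell^\infty$ distance at least $R>0$ from the complement of
$Q^h$.

\subsection{Fixed-\texorpdfstring{$h$}{h} Error of the Neural Iteration}

We recall the setting of \cite[Algorithm~6.1]{KKCK}. There are a target set $K$
and bounded open boxes $Q_1,Q_2$ with $K\Subset Q_1^h$ and $Q_1\Subset Q_2^h$. Let
$R_1,R_2$ be the $\ell^\infty$ margins of these two inclusions. Every $\pi_n$
equals a default feedback $\bar u$ outside $Q_1^h$. The candidate $\wt V_n$ is
continuous on $[0,T]\times\overline Q_2$ and absolutely continuous in $\tau$, and
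its residual $q_n=\partial_\tau\wt V_n-\cB_{a_n}\wt V_n-L_{\pi_n}$ is bounded and
Borel on $Q_2^h$. Assume that
\begin{gather*}
 |q_n|\le\eps_n\ \text{ on }Q_2^h,\qquad
 |\wt V_n(0,\cdot)-g|\le r_n\ \text{ on }Q_2,\\
 \Gamma(\wt V_n,\pi_{n+1})\le\wt G_n\ \text{ on }Q_1^h,\qquad
 |\wt V_n|\le\cA_n\ \text{ on }Q_2\setminus Q_2^h.
\end{gather*}
These bounds refer to the true dynamics. If the computation uses a learned drift
$\wt f_n$, then, as in \cite{KKCK}, one adds
$\sup|\wt f_n-f|\cdot\sup|\nabla_0^h\wt V_n|$ to the computed residual and twice
this quantity to the computed gap. Define $\zeta_n$ and $\sigma_n$ by
\eqref{eq:defects}, with
\[
 G_n=\wt G_n+2\mu b_n,\qquad b_n=(\cA_n+M_V+\zeta_n)\,\Theta(R_2).
\]

The next theorem replaces the combination of Theorem~8.1 and Corollary~7.6 in
\cite{KKCK}. Within the defect $\sigma_n$, the rate $\mu$ multiplies only the exit
term and no longer the residual.

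\begin{theorem}
\label{thm:total}
For $n\ge m_h$,
\begin{equation}
 \norm{\wt V_n-V^{h,*}}_{\infty,[0,T]\times K}
 \le2^{1-n}(M_V+\zeta_0)+2m_h\max_{1\le j\le n}\sigma_j+b_n+2M_V\Theta(R_1).
 \label{eq:total}
\end{equation}
The same bound holds for $V^{h,\pi_n}-V^{h,*}$. Under the hypotheses of
Theorem~\ref{thm:uniform}, both statements hold for all $n\ge1$ with the first two
terms replaced by the right side of \eqref{eq:uniform} at $E_0=2(M_V+\zeta_0)$.
\end{theorem}

\begin{proof}
Define localized data by replacing $u$ with $\bar u(\tau,x)$ in $f$ and $L$ when
$x\notin Q_1^h$. They satisfy Assumption~\ref{ass:data}, and none of
$M_{\comp},M_2,M_V,\chi,\mu$ increases. Their Hamiltonian is $H$ on $Q_1^h$ and is
affine in $p$ elsewhere, so Assumption~\ref{ass:smooth} is preserved as well. Let
$V^{\rm loc}$ be their optimal value. Let $\pi$ equal $\pi^*$ on $Q_1^h$ and
$\bar u$ elsewhere. Then $V^{h,*}\le V^{\rm loc}\le V^{h,\pi}$, and
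\eqref{eq:stopping} applied to $V^{h,\pi}-V^{h,*}$ gives
\begin{equation}
 0\le V^{\rm loc}-V^{h,*}\le2M_V\Theta(R_1)\quad\text{on }[0,T]\times K.
 \label{eq:localization}
\end{equation}

Let $W_n$ be the bounded solution on $\R^d$ of
\[
 \partial_\tau W_n=\cB_{a_n}W_n+L_{\pi_n}+q_n\mathbf 1_{Q_2^h},
\]
with initial value $\wt V_n(0,\cdot)$ on $Q_2$ and $g$ elsewhere. Then
$|W_n|\le M_V+\zeta_n$, and $W_n-\wt V_n$ solves the homogeneous equation on
$Q_2^h$. By \eqref{eq:stopping}, $|W_n-\wt V_n|\le b_n$ on $[0,T]\times Q_1$. On
$Q_1^h$ we therefore have
\[
 \Gamma(W_n,\pi_{n+1})\le\wt G_n
 +\sup_{u,u'}\bigl|[f(u)-f(u')]\cdot\nabla_0^h(W_n-\wt V_n)\bigr|\le G_n.
\]
Outside $Q_1^h$, every gap of the localized problem is zero. Hence $(\pi_n,W_n)$ is
an inexact policy iteration for the localized data. Apply
Corollary~\ref{cor:linear} or Theorem~\ref{thm:uniform} to it. Each of the
resulting bounds on $E_n$ is at least $\zeta_n$, so by \eqref{eq:E-controls} it
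bounds both $|W_n-V^{\rm loc}|$ and $V^{h,\pi_n}-V^{\rm loc}$. Add $b_n$ and
\eqref{eq:localization}.
\end{proof}

\subsection{Continuous Limit}

Polynomially small tolerances now suffice under refinement.

\begin{corollary}
\label{cor:limit}
Fix the data, $N$, $K$, and the boxes. Suppose that the limits of $R_1,R_2$ as
$h\downarrow0$ exceed $M_{\comp}T$, that $\cA_n$ is bounded uniformly in $n$ and
$h$, and that $\delta:=\sup_n(\wt G_n+\eps_n+r_n)\le1$. There are $C,c_0>0$,
independent of $h$ and $\delta$, such that for small $h$ and all $n\ge C/h$,
\[
 \norm{\wt V_n-V^{h,*}}_{\infty,[0,T]\times K}\le\frac{C\delta}h+Ce^{-c_0/h}.
\]
If Assumption~\ref{ass:smooth} holds and $\delta\le c_0h$, the term $C\delta/h$ can
be replaced by $C\delta$.
\end{corollary}

\begin{proof}
We have $m_h=O(1/h)$ and $\mu=O(1/h)$. By Lemma~\ref{lem:exit}, the quantities
$\Theta(R_1)$, $b_n$, and $\mu b_n$ are exponentially small in $1/h$. The first
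claim follows from \eqref{eq:total}. Under Assumption~\ref{ass:smooth}, $\nu_0$ is a
fixed multiple of $h$, so $\eta\le\nu_0/(50\ell)$ when $c_0$ and $h$ are small. The
coefficient of $2^{-n}$ in \eqref{eq:uniform} is $e^{O(1/h)}$, and it is absorbed
when $n\ge C/h$ with $C$ large.
\end{proof}

Let $V$ be the viscosity solution of $\partial_\tau V=H(\tau,x,\nabla V)$,
$V(0,\cdot)=g$. For bounded Lipschitz data, a unique uniformly Lipschitz minimizing
selector, and $N\ge\max\{1,M_2/2\}$, Tang, Tran, and Zhang \cite{TTZ} prove that
$\sup|V^{h,*}-V|=O(\sqrt h)$. Whenever this consistency rate holds,
Corollary~\ref{cor:limit} gives $\wt V_n-V=O(\sqrt h)$ on $[0,T]\times K$ for
$\delta=O(h^{3/2})$. Under the hypotheses of \cite{TTZ} with $M_{\comp}<2N$, the
tolerance $\delta=c_0h$ is enough.

\section{Sharpness of the Iteration Count and the Amplification}
\label{sec:sharp}

\subsection{Lower Bounds}

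Let $1\le k\le d$ and $0<M\le2N$, and consider
\begin{equation}
 U=[-1,1],\qquad f(u)=Mu\,(e_1+\dots+e_k).
 \label{eq:example}
\end{equation}
Then $M_{\comp}=M$, $M_2^2=kM^2$, $\mu=kM/h$, and, with $c=0$,
$\chi=kM^2/(2Nh)$. Assume $\mu T\ge3$ and set
\[
 J=\begin{cases}1,&M=2N,\\
 \lceil(2N/M)\log(\mu T)\rceil,&M<2N,\end{cases}
 \qquad \fn=\frac{\mu T}J.
\]
Thus $J\ge2N/M$ and $\fn\le\chi T\le\mu T$. At the monotonicity threshold $M=2N$,
we have $\fn=\chi T=M_2^2T/(2Nh)$. Otherwise, $\fn\ge\chi T/(2\log(\mu T))$.

\begin{theorem}
\label{thm:sharp}
For the dynamics \eqref{eq:example}, the following statements hold whenever
$\fn\ge64$.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item There are smooth, bounded, Lipschitz costs, independent of $h$ and with $L$
strongly convex in $u$, and a constant initial policy, for which exact policy
iteration satisfies
\[
 6T\le E_n\le E_0\le12T\qquad(0\le n\le\fn/4-1).
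\]
\item There are bounded Lipschitz costs, independent of $h$, and an inexact policy
iteration with $\eps_n=r_n=0$ and $G_n=4Jh$, for which
\[
 E_0=0,\qquad\limsup_{n\to\infty}E_n\ge\frac{kMT^2}4=\frac{\fn}{16}\,\sigma,
\]
where $\sigma=4JhT$ is the common value of the defects $\sigma_n$.
\end{enumerate}
\end{theorem}

\begin{proof}
All costs and feedbacks will depend on the state only through $x_1+\dots+x_k$. On
functions of this sum, the generator and the gap are those of the one-dimensional
scheme with $(M,N)$ replaced by $(kM,kN)$. That scheme has the same $\mu$, $\chi$,
and $J$, so we may assume $d=k=1$. Put
\[
 A=\frac{N+M/2}h,\qquad B=\frac{N-M/2}h,\qquad\varrho=\frac BA,
\]
with the convention $0^0=1$. The control $u=1$ jumps to the right at rate $A$ and
to the left at rate $B$, and $u=-1$ exchanges the rates. Since
$\varrho\le e^{-M/N}$, and $\varrho=0$ when $M=2N$,
\begin{equation}
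 A-B=\mu,\qquad\varrho^J\le(\mu T)^{-2},\qquad
 A(\varrho^{j+1}-\varrho^j)+B(\varrho^{j-1}-\varrho^j)=0\quad(j\ge1).
 \label{eq:rho}
\end{equation}
Under $u\equiv-1$, the position $Y_s$ has mean $x-Ms$ and variance
$2Nhs\le(MT)^2/(\chi T)\le(MT)^2/64$. We also use $MT=\fn Jh$, and we write
$V_n=V^{h,\pi_n}$.

\emph{Proof of (i).}
Let $L=\frac12(u-2)^2-\frac12$. Let $g$ be smooth and nondecreasing, equal to $-12T$
on $(-\infty,-MT/4]$ and to $0$ on $[0,\infty)$. Take $\pi_0\equiv1$. The unique
minimizer in $H(p)$ is the projection of $2-Mp$ onto $[-1,1]$, which equals $1$
when $Mp\le1$. Since $L\ge0$ and $L(1)=0$, \eqref{eq:order} gives
$-12T\le V^{h,*}\le V_n\le V_0\le0$. In particular, $E_n\le E_0\le12T$.

We show by induction that $\pi_n=1$ for $x\ge x_n:=nJh$. Assume this for some $n$,
and let $j(x)=\lfloor(x-x_n)/h\rfloor+1$. By \eqref{eq:rho} and comparison on
$[x_n,\infty)$,
\[
 V_n(\tau,x)\ge-12T\varrho^{\max\{j(x),0\}}.
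\]
Thus $-12T(\mu T)^{-2}\le V_n\le0$ for $x\ge x_{n+1}-h$. For $x\ge x_{n+1}$ it
follows that $M\nabla_0^hV_n\le6/(\mu T)\le1$, so $\pi_{n+1}=1$ there.

If $n+1\le\fn/4$, the point $x_*=MT/4$ satisfies $x_*\ge x_{n+1}$, and hence
$V_n(T,x_*)\ge-T$. The control $u\equiv-1$ has running cost $4$. By Chebyshev's
inequality, it leads from $x_*$ to $Y_T\le-MT/4$ with probability at least $15/16$.
Therefore $V^{h,*}(T,x_*)\le4T-\frac{15}{16}\cdot12T=-\frac{29}4T$, and
$E_n\ge6T$.

\emph{Proof of (ii).}
Let $g=0$ and $L=q(x):=\min\{x_+,MT\}$. For any feedback, $0\le V^{h,\pi}\le MT^2$.
Denote its right and left jump rates by $\lambda^\pm$. The difference
$p(x)=V^{h,\pi}(x+h)-V^{h,\pi}(x)$ vanishes at $\tau=0$ and solves
\begin{equation}
\begin{split}
 \partial_\tau p(x)={}&\lambda^+(x+h)\,p(x+h)+\lambda^-(x)\,p(x-h)\\
 &-[\lambda^+(x)+\lambda^-(x+h)]\,p(x)+q(x+h)-q(x).
\end{split}
\label{eq:difference}
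\end{equation}
The source lies in $[0,h]$, so $p\ge0$ by Lemma~\ref{lem:comparison}. Thus $u=-1$ has
zero gap at every policy value, and $\pi_0\equiv-1$ is optimal. The gap of $u=1$ at
$x$ is $\mu[p(x)+p(x-h)]$.

For $n\ge1$, let $\pi_n=1$ on $I_n=((n-3)Jh,(n-2)Jh]$ and $\pi_n=-1$ elsewhere. This
feedback traps the chain near the right end of $I_n$, and the trap moves to the
right as $n$ increases. We must bound the gap of $u=1$ at $V_n$ on $I_{n+1}$.

For $n=0$, comparison on $(-\infty,0]$ and \eqref{eq:rho} give
$V_0(\tau,x)\le MT^2\varrho^{\lfloor-x/h\rfloor+1}$ for $x\le0$. On $I_1$ the gap is
therefore at most
\begin{equation}
 \mu MT^2\varrho^J=h(\mu T)^2\varrho^J\le h.
 \label{eq:tail-gap}
\end{equation}

For $n\ge1$, fix a coset of $h\mathbb Z$ and number its points consecutively so that
$-J<j\le0$ are those in $I_n$. The points in $I_{n+1}$ are then $1\le j\le J$. The
operator on the right of \eqref{eq:difference}, without the source, is
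\[
 (\mathcal Mp)_j=
 \begin{cases}
 Ap_{j+1}+Bp_{j-1}-(A+B)p_j,&-J<j<0,\\
 Bp_1+Bp_{-1}-2Ap_0,&j=0,\\
 Bp_{j+1}+Ap_{j-1}-(A+B)p_j,&j>0.
 \end{cases}
\]
Let $\phi_j=\varrho^{J+\min\{j,0\}}$ for $j\ge-J$ and $\phi_j=1$ for $j<-J$, and set
\[
 \bar p_j=\frac h\mu\Bigl(|j|+\frac NM\Bigr)+MT^2\phi_j.
\]
The operator $\mathcal M$ maps the first summand to $-h$ at every $j>-J$; at $j=0$
this uses $2\mu N/M=A+B$. By \eqref{eq:rho}, $(\mathcal M\phi)_j=0$ for $j\ne0$, and
$(\mathcal M\phi)_0=-\mu\varrho^J\le0$. Since $p_j\le MT^2\le\bar p_j$ for $j\le-J$,
Lemma~\ref{lem:comparison} gives $p\le\bar p$. By \eqref{eq:tail-gap}, the gap at
$1\le j\le J$ is at most
\[
 \mu(\bar p_j+\bar p_{j-1})\le h(2J-1+2N/M)+2h\le4Jh.
\]

Now take $n=\lceil\fn\rceil+3$, and let $x_*$ be the right end of $I_n$. Then $q=MT$
on $I_n$ and to its right, and $MT\le x_*\le MT+2Jh$. For $j>-J$, the function
$\cB_{a_n}\phi$ vanishes except at $j=0$, where it equals $\mu\varrho^J$. Hence
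$MT\tau-MT^2(\phi_j+\tau\mu\varrho^J)$ is a subsolution of the equation for $V_n$ on
$\{j>-J\}$. It is nonpositive at $\tau=0$ and for $j\le-J$. Comparison gives
\[
 V_n(T,x_*)\ge MT^2\bigl(1-(1+\mu T)\varrho^J\bigr)\ge\frac{31}{32}MT^2.
\]
On the other hand, $q(x)\le x_+$, so the mean and variance of the optimal chain give
\[
 V^{h,*}(T,x_*)\le\int_0^T\Bigl(x_*-Ms+\frac{MT}8\Bigr)\dd s
 \le\Bigl(\frac12+\frac2{\fn}+\frac18\Bigr)MT^2\le\frac{21}{32}MT^2.
\]
Thus $E_n\ge MT^2/4$. Since $u=-1$ always has zero gap, the next policy may be
$\pi_0$ again. Repeating the cycle proves (ii).
\end{proof}

At the threshold $M=2N$, part (ii) produces an error of order one from gaps equal to
$4h$. The sufficient condition $\max_j\sigma_j=o(h)$ for convergence, which follows
from \eqref{eq:new}, therefore cannot be weakened to $O(h)$. Multiplying $q$ by a
positive constant scales errors and gaps alike, so the same amplification occurs for
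arbitrarily small defects. Taking $M<2N$ then shows that the smoothness of $H$
cannot be dropped from Theorem~\ref{thm:uniform}.

\subsection{Failure of the Uniform Time-Slice Gradient Estimate}

The estimate proposed in \cite[Theorem~7.5 and Remark~7.7]{KKCK} asks, for the exact
iterates, that
\begin{equation}
 \sup_x|\nabla_0^hw_n(\tau,x)|\le C_{\rm PI}(h)\sup_xw_n(\tau,x)
 \qquad\text{for all $n$ and almost every $\tau$,}
 \label{eq:slice}
\end{equation}
with $C_{\rm PI}(h)$ bounded as $h\downarrow0$. The slow example rules this out.

\begin{corollary}
\label{cor:slice}
For the data of Theorem~\ref{thm:sharp}(i), there is $c_1>0$ such that, for small
$h$, every constant in \eqref{eq:slice} satisfies
\[
 C_{\rm PI}(h)\ge\frac{c_1}h\quad\text{if }M=2N,
 \qquad
 C_{\rm PI}(h)\ge\frac{c_1}{h\log(1/h)}\quad\text{if }M<2N.
\]
\end{corollary}

\begin{proof}
By \eqref{eq:coupled}, the exact errors satisfy
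$(\partial_\tau-\cB_{a_n})w_n\le2M_2|\nabla_0^hw_{n-1}|$. Comparison,
\eqref{eq:slice}, and induction give $E_n\le(2M_2C_{\rm PI}T)^nE_0/n!$. For
$n=\lfloor\fn/4\rfloor-1$ we have $E_n\ge E_0/2>0$. Since $n!\ge(n/e)^n$, it follows
that $C_{\rm PI}\ge n/(4eM_2T)$.
\end{proof}

In \cite{KKCK} the estimate is stated for the localized problem, and the conclusion
is the same there. Take $d=1$, $\bar u=1$, and $Q_1=(-2MT,2MT)$. The lower bound on
$V_n$ in the proof of (i) is unchanged. By \eqref{eq:localization} and
Lemma~\ref{lem:exit}, the optimal value at $(T,x_*)$ increases by less than $T/4$ for
small $h$, so $E_n\ge6T$ still holds.

\section{Discussion and Conclusion}
\label{sec:discussion}

For bounded measurable data, the quantity $M_2^2T/(Nh)$ governs both the worst-case
number of policy iterations and the worst-case amplification of their defects. A
smooth Hamiltonian separates the two. The number of steps must still grow as
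$h\downarrow0$, but for a strictly monotone scheme, defects below a fixed multiple of
$h$ are amplified only by an absolute constant.

Three questions remain. The first is whether the logarithm in
Theorem~\ref{thm:sharp} for $M<2N$ reflects a real gain from strict monotonicity. The
second is the size of the amplification for smooth Hamiltonians when the defects
exceed the tolerance of Theorem~\ref{thm:uniform}. The third concerns convex
problems. Our slow example has a nonconvex terminal cost, so it leaves open whether
convexity explains the nearly $h$-independent iteration counts observed in
\cite{KKCK}.

\end{document}
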